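# Resonance in dynamic ensemble Kalman inversion: a moving sensor costs a factor of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic ensemble Kalman inversion (DEKI) estimates a parameter in $\mathbb R^d$ from linear observations whose forward operator changes at every step. Weissmann, Chada and Tong bound its expected loss and obtain almost the same rate for periodic as for independent operators. We show that this similarity does not extend to finer measures of the error, and we determine by how much it fails. We take an isotropic initial ensemble and let the step size tend to zero, with the product of step size and period fixed. The unknown is a trigonometric polynomial observed by one point sensor. For independent sensor positions, the variance caused by the noise is at most a logarithmic factor above that of least squares, in every direction and uniformly in $d$. For a sensor circling at constant speed, the variance in some directions is larger by a factor proportional to $d$, and the accumulated prediction variance has order $d^2$ instead of $d$. This holds for every speed and every Tikhonov parameter. We find the large-$d$ asymptotics of each leading eigenvalue of the error covariance after one revolution. No schedule of the observations exceeds the bound for independent data by more than a factor $d$. Without regularization, we construct a schedule that attains this factor asymptotically as the information per period grows.

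## 1. Introduction

This article concerns inverse problems in which a fixed unknown is observed through a forward operator that changes in time, for instance because a sensor moves through the domain. Weissmann, Chada and Tong [14] introduced DEKI for such problems. Their bounds on the expected loss suggest that visiting the sensor positions periodically is almost as good as drawing them independently. We ask whether this remains true for the error in a single direction, for deviation probabilities, and for the accumulated prediction error. In each case a sensor moving at constant speed is a counterexample.

### 1.1. Preliminaries

Ensemble Kalman inversion (EKI) moves a set of particles towards the data, using their sample covariance as a preconditioner [7]. For a fixed linear operator it is well understood. The small step limit is studied in [12], Tikhonov regularization in [3], and the deterministic dynamics are solved in [2].

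Less is known when the operator changes. Hanu, Latz and Schillings [6] prove convergence under random subsampling in continuous time. After $T$ steps, [14] gives an expected excess loss of $\mathcal O(T^{-\lambda})$ for independent operators and $\mathcal O(\log(T)^2T^{-\lambda})$ for ergodic or periodic ones, with an exponent $\lambda\le1$. The dependence on the dimension is not tracked there, and an infinite-dimensional analysis is listed as an open direction.

Several earlier ideas are close to our mechanism. For small steps, the covariance of DEKI follows the Riccati equation of a Kalman filter, while the mean receives half the gain of that filter. One half is the classical lower gain margin [8, 11]. In machine learning, Gu et al. [5] remove a rank-one term from the matrix of online polynomial regression. Yu et al. [15] show that the resulting system has sharp peaks in its transfer function and is sensitive to single Fourier modes. This is the nearest precedent we know. Gaps between cyclic and random order that grow with the dimension are known for coordinate descent [13]. We are not aware of such a gap for EKI.

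### 1.2. Problem formulation

We observe a ground truth $z_*\in\mathbb R^d$ through
$$u_t=S_tz_*+w_t,\qquad t\ge1,$$
where the $w_t$ are independent standard Gaussian vectors, independent of the operators $S_t$. Write $A_t=S_t^\top S_t$. For a step size $h>0$ and a regularization parameter $\alpha\ge0$, DEKI is the iteration
$$z_t^{(j)}=z_{t-1}^{(j)}-hC_{t-1}\Big(S_t^\top\big(S_tz_{t-1}^{(j)}-u_t\big)+\alpha z_{t-1}^{(j)}\Big),\qquad j=1,\dots,N.\tag{1.1}$$
Here $C_t$ is the sample covariance of the particles, and $\bar z_t$ denotes their mean. The long-run average of $A_t$ will always be the identity. The objective is therefore
$$J(z)=\tfrac12\|z-z_*\|^2+\tfrac\alpha2\|z\|^2,$$
with minimizer $z^{\rm opt}$.

We study the error covariance and the accumulated prediction variance,
$$K_T=\operatorname{Cov}(\bar z_T\mid S_1,S_2,\dots),\qquad R_T=\sum_{t=1}^T\operatorname{tr}(S_tK_{t-1}S_t^\top).$$
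Neither depends on $z_*$ or $\bar z_0$. As a benchmark, least squares has covariance $I/T$ whenever $\sum_{t\le T}A_t=TI$. Eigenvalues are listed in decreasing order, $\lambda_1\ge\lambda_2\ge\cdots$.

**Example 1.1 (a point sensor on a circle).** Let $d=2m+1$ and
$$\varphi(x)=\big(1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots,\sqrt2\cos2\pi mx,\sqrt2\sin2\pi mx\big)^\top .$$
The operator $S_t=\varphi(x_t)^\top$ evaluates a trigonometric polynomial at $x_t\in\mathbb R/\mathbb Z$. In analogy with [14, Example 1.1], we compare three choices of positions, the last two with period $\tau$.

- (i) *Independent sensor:* the $x_t$ are independent and uniform.
- (ii) *Stop-and-go sensor:* $x_t=\lfloor dt/\tau\rfloor/d$.
- (iii) *Moving sensor:* $x_t=t/\tau$.

### 1.3. Model assumptions

The theorems of [14] require small steps. We let the step size tend to zero while keeping its total over one period fixed. A *schedule* is a bounded, measurable, $1$-periodic family of positive semidefinite matrices $A(\theta)$ with $\int_0^1A(\theta)\,d\theta=I$.

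**Assumption 1.2 (small steps).** The initial ensemble is deterministic with $C_0=I$, and $h=\mu/(2\tau)$ for a fixed $\mu>0$. The operators $S_t$ may depend on $\tau$ and are bounded uniformly in $t$ and $\tau$. There is a schedule $A$ such that
$$\lim_{\tau\to\infty}\frac1\tau\sum_{t\le\theta\tau}A_t=\int_0^\theta A\qquad\text{for all }\theta\ge0 .$$

The number $\mu$ measures the information gathered in one period relative to the initial ensemble. For a given step size, it is inversely proportional to the speed of the sensor.

All three sensors satisfy the conditions on the operators. The independent sensor does so almost surely, with $A\equiv I$. The stop-and-go sensor has a schedule of commuting matrices, because $\varphi(0),\varphi(1/d),\dots,\varphi((d-1)/d)$ are orthogonal. The moving sensor has $A(\theta)=\varphi(\theta)\varphi(\theta)^\top$.

### 1.4. Our contributions

The following results hold under Assumption 1.2.

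- We give a dimension-free variance bound for commuting schedules, including independent data. Every schedule satisfies $d$ times this bound.
- We prove that the moving sensor loses a factor of order $d$ for all $\mu>0$ and $\alpha\ge0$, and we compute the exact constant.
- We deduce lower bounds for the iteration (1.1) at all times after the first period. For $\alpha>0$, the example meets the hypotheses of the periodic theorem of [14].
- For $\alpha=0$, we show that the general upper bound is sharp as $\mu\to\infty$, including its constant.

### 1.5. Outline

Section 2 introduces the small step limit and states the results. Section 3 justifies the limit and proves the upper bounds. Section 4 contains the analysis of the moving sensor and the extremal construction. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Ensemble Kalman inversion with a slowly varying forward operator

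Given a schedule, define $E$ and $\Sigma$ by
$$E'=-\tfrac12EE^\top(A+\alpha I)E,\quad E(0)=\sqrt\mu\,I,\qquad \Sigma(\theta)=\frac14\int_0^\theta E^\top AE .\tag{2.1}$$
Differentiating $EE^\top$ shows that the solution exists for all $\theta\geq 0$ and that
$$(EE^\top)^{-1}=V(\theta):=\rho(\theta)I+\int_0^\theta A,\qquad \rho(\theta):=\mu^{-1}+\alpha\theta .\tag{2.2}$$
For an integer number $n\ge1$ of periods, put
$$c_n=\frac{n\mu}{1+n\mu(1+\alpha)}<1,\qquad \ell_n=\log\big(1+n\mu(1+\alpha)\big).$$

**Proposition 2.1 (small step limit).** *Let Assumption 1.2 hold, fix $d$ and $n$, and put $T=n\tau$. Then, for $1\le l\le d$,*
$$\lim_{\tau\to\infty}\lambda_l(TK_T)=c_n\lambda_l(\Sigma(n)),\qquad \lim_{\tau\to\infty}R_T=2\|\Sigma(n)\|_F^2 .$$

Thus $\Sigma(n)$ compares DEKI with least squares, direction by direction. By (2.2), the limiting ensemble covariance after $n$ periods is the same for all schedules. The matrix $\Sigma(n)$, however, depends on the order of the observations.

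### 2.1. Main results

We begin with the upper bounds, which are elementary.

**Theorem 2.2 (general and commuting schedules).** *Every schedule satisfies*
$$\lambda_1(\Sigma(n))\le\operatorname{tr}\Sigma(n)\le d\,\ell_n/4,$$
*and the second inequality is an equality if $\alpha=0$. If the matrices $A(\theta)$ commute, then*
$$\lambda_1(\Sigma(n))\le\ell_n/4,\qquad 2\|\Sigma(n)\|_F^2\le d\,\ell_n^2/8 .$$

The second part covers the independent and the stop-and-go sensors. To describe the moving sensor, define for odd integers $j$
$$\sigma_j(\Lambda)=\frac{\pi^2}{\Lambda\sinh^2(j\pi^2/\Lambda)},\qquad \Lambda(\theta)=\log\Big(1+\frac1{\rho(\theta)}\Big),\qquad \gamma_j=\int_0^1\sigma_j(\Lambda(\theta))\,d\theta>0 .$$

**Theorem 2.3 (moving sensor).** *Let $\mu>0$, $\alpha\ge0$ and $A(\theta)=\varphi(\theta)\varphi(\theta)^\top$. As $d\to\infty$ through odd integers,*
$$\frac{\lambda_j(\Sigma(1))}d\to\gamma_j\quad\text{and}\quad\frac{\lambda_{j+1}(\Sigma(1))}d\to\gamma_j\qquad\text{for }j=1,3,5,\dots,$$
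*and*
$$\frac{2\|\Sigma(1)\|_F^2}{d^2}\to4\sum_{j=1,3,5,\dots}\gamma_j^2 .$$

For $\alpha=0$ we have $\gamma_j=\sigma_j(\ell_1)$. As $d\to\infty$, two directions then carry a fraction $8\gamma_1/\ell_1$ of the total variance. This fraction tends to $8/\pi^2$ as $\mu\to\infty$.

The cause is a resonance. The error equation has wave packets that travel with the sensor, and these collect noise during the whole revolution. Later periods do not remove the effect.

**Corollary 2.4 (lower bounds for DEKI).** *Let $\mu>0$ and $\alpha\ge0$. There are $c>0$ and $d_0$, depending only on $\mu$ and $\alpha$, with the following property. For odd $d\ge d_0$ and all $\tau\ge\tau_0(d,\mu,\alpha)$, run (1.1) with the moving sensor, $h=\mu/(2\tau)$, and a deterministic initial ensemble with $C_0=I$. Then, for all $z_*$, all $\bar z_0$ and all $T\ge\tau$:*

1. *$\lambda_1(K_T)\ge\lambda_2(K_T)\ge cd/T$.*
2. *$\mathbb P\big(J(\bar z_T)-J(z^{\rm opt})\ge cd\log(1/\delta)/T\big)\ge\delta$ for every $\delta\in(0,1)$.*
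3. *$\sum_{t=1}^T\mathbb E|S_t(\bar z_{t-1}-z_*)|^2\ge cd^2$.*

*Moreover, for $z_*=0$ and noise-free data there is $\bar z_0\ne0$ such that*
$$\sum_{t=1}^\tau|S_t\bar z_{t-1}|^2\ge cd\sum_{t=1}^\tau|S_t\bar z_0|^2 .\tag{2.3}$$

By (2.3), even with exact data DEKI can predict worse than its own initial guess, by a factor of order $d$. Our last result identifies the worst case.

**Theorem 2.5 (worst schedule).** *Let $\alpha=0$, $\mu>0$ and $d\ge2$. There is a piecewise continuous schedule of rank at most one for which*
$$\lambda_1(\Sigma(1))\ge d\,(\ell_1-9)/4 .$$

**Remark 2.6.** For $\tau\ge d$, the matrices $A_t$ of the moving sensor average exactly to $I$ over any $\tau$ consecutive steps. Hence [14, Assumption 1.4] holds. If $\alpha>0$ and $\tau$ is large, so do the conditions on the step size and the initial covariance in [14, Theorem 2.3].

Corollary 2.4 does not contradict that theorem, but it limits its refinements. For independent data with $z_*=\bar z_0=0$, Proposition 2.1 and Theorem 2.2 give the following in the small step limit:

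- variance $\mathcal O(\ell_n/T)$ in every direction;
- $(1-\delta)$-quantiles of the loss of size $\mathcal O(\ell_n(d+\log(1/\delta))/T)$;
- accumulated prediction error $\mathcal O(d\,\ell_n^2)$.

None of these bounds holds for periodic data with a constant independent of $d$.

## 3. Small step limit and variance bounds

We first express the error in coordinates that move with the ensemble.

**Lemma 3.1 (error representation).** *Suppose that $C_0=I$ and $h\|A_t+\alpha I\|\le1/2$ for all $t$. Set $\Phi_0=I$ and*
$$Y_t=h\Phi_{t-1}^\top(A_t+\alpha I)\Phi_{t-1},\qquad \Phi_t=\Phi_{t-1}(I-Y_t),$$
$$\Sigma^h_T=\frac h2\sum_{t=1}^T(I-Y_t)^{-1}\Phi_{t-1}^\top A_t\Phi_{t-1}(I-Y_t)^{-1}.$$
*Then $\|\Phi_T\|\le1$, $C_T=\Phi_T\Phi_T^\top$ and*
$$K_T=2h\,\Phi_T\Sigma_T^h\Phi_T^\top,\qquad C_T^{-1}\preceq I+6h\sum_{t=1}^T(A_t+\alpha I).\tag{3.1}$$

*Proof.* By induction, $0\preceq Y_t\preceq I/2$ and $\Phi_t$ is an invertible contraction. Step $t$ multiplies the deviations from the mean by $I-hC_{t-1}(A_t+\alpha I)$. If $C_{t-1}=\Phi_{t-1}\Phi_{t-1}^\top$, this matrix equals $\Phi_t\Phi_{t-1}^{-1}$, and so $C_t=\Phi_t\Phi_t^\top$.

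The centred mean $\xi_t=\bar z_t-\mathbb E[\bar z_t\mid S_1,S_2,\dots]$ satisfies $\xi_t=\Phi_t\Phi_{t-1}^{-1}\xi_{t-1}+hC_{t-1}S_t^\top w_t$. Therefore
$$\xi_T=h\Phi_T\sum_{t=1}^T(I-Y_t)^{-1}\Phi_{t-1}^\top S_t^\top w_t,$$
which gives the formula for $K_T$. Finally, $(1-y)^{-2}\le1+6y$ on $[0,1/2]$, whence $C_t^{-1}\preceq C_{t-1}^{-1}+6h(A_t+\alpha I)$. ∎

*Proof of Proposition 2.1.* Lemma 3.1 applies for large $\tau$. The functions $\theta\mapsto\sqrt\mu\,\Phi_{\lfloor\theta\tau\rfloor}$ are bounded and change by $\mathcal O(1/\tau)$ per step. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly on $[0,n]$. By Assumption 1.2, the functions $\theta\mapsto A_{\lceil\theta\tau\rceil}$ converge weak-$*$ in $L^\infty(0,n)$ to $A$.

We can therefore pass to the limit in the summed recursion for $\Phi_t$. Every limit solves (2.1), and so equals $E$ by uniqueness. Since $Y_t=\mathcal O(h)$, the same argument gives, uniformly on $[0,n]$,
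$$\Sigma^h_{\lfloor\theta\tau\rfloor}=\frac\mu{4\tau}\sum_{t\le\theta\tau}\Phi_{t-1}^\top A_t\Phi_{t-1}+\mathcal O(h)\longrightarrow\Sigma(\theta).\tag{3.2}$$
Hence $TK_T\to nE(n)\Sigma(n)E(n)^\top$. By (2.2), $nE(n)E(n)^\top=c_nI$, which proves the first claim. For the second,
$$R_T=\frac\mu\tau\sum_{t\le T}\operatorname{tr}\big(\Phi_{t-1}^\top A_t\Phi_{t-1}\Sigma^h_{t-1}\big)\to4\int_0^n\operatorname{tr}(\Sigma'\Sigma)=2\|\Sigma(n)\|_F^2 .\qquad∎$$

*Proof of Theorem 2.2.* By (2.2),
$$4\operatorname{tr}\Sigma'=\operatorname{tr}(V^{-1}A)\le\operatorname{tr}(V^{-1}V')=(\log\det V)',$$
with equality if $\alpha=0$. Since $V(n)=e^{\ell_n}V(0)$, integration gives the first claim. If the $A(\theta)$ commute, all matrices in (2.1) are diagonal in one orthonormal basis. The same computation then applies to each diagonal entry. ∎

## 4. Resonance analysis - proof of the main results

In Sections 4.1–4.3 we consider the moving sensor, with $\mu$ and $\alpha$ fixed. We pass to coordinates that rotate with the sensor, solve the problem obtained as $d\to\infty$, and show that its eigenvectors persist for a full revolution.

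### 4.1. The frame of the sensor

Let $\mathcal H$ be the complex space $L^2([-1,1],d\nu/2\pi)$, with inner product $u^*v$. Let $\Omega$ be multiplication by $\nu$ and let $g\equiv1$, so that $\|g\|^2=1/\pi$.

Put $L=\pi d$. Divide $[-1,1]$ into $d$ equal cells. They have midpoints $2l/d$ for $|l|\le m$, and each has measure $1/L$. Let $\Omega_d$ be multiplication by the midpoint on each cell, so that $\|\Omega_d\|\le1$ and $\|\Omega_d-\Omega\|\le1/d$. The function $g_s=e^{is\Omega_d}g$ is $L$-periodic in $s$, and $\int_0^Lg_sg_s^*\,ds$ is the orthogonal projection onto the step functions.

A unitary change of basis of $\mathbb C^d$ takes $\varphi(\theta)$ to $(e^{-2\pi il\theta})_{|l|\le m}$. We identify $\mathbb C^d$ isometrically with the step functions. In the time variable $s=L\theta$, the vector $\varphi(\theta)$ then becomes $\sqrt L\,g_{-s}$. Set
$$\epsilon=\frac\alpha L,\qquad W_s=\rho(s/L)I+\int_0^sg_rg_r^*\,dr,\qquad k_s=W_s^{-1}g,\qquad G_s=-i\Omega_d-\tfrac12gk_s^* .$$
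Note that $W_s=e^{is\Omega_d}V(s/L)e^{-is\Omega_d}$. For $X_s=e^{is\Omega_d}E(s/L)$ and $q_s=X_s^*g$, equations (2.1) and (2.2) become
$$\frac d{ds}X_s^*=X_s^*\Big(G_s-\frac\epsilon2W_s^{-1}\Big),\qquad X_sX_s^*=W_s^{-1},\qquad \frac{\Sigma(1)}d=\frac\pi{4L}\int_0^Lq_sq_s^*\,ds .\tag{4.1}$$
We regard these as equations on all of $\mathcal H$, with $X_0=\sqrt\mu\,I$. The step functions reduce every operator involved, so $q_s$ is unchanged. For $0\le s\le L$ we have $\mu^{-1}I\preceq W_s\preceq(\mu^{-1}+\alpha+1)I$ and $\|q_s\|^2\le\mu/\pi$.

By Plancherel's theorem, $\int_{\mathbb R}e^{ir\Omega}gg^*e^{-ir\Omega}dr=I$ in the strong sense. We may therefore define
$$B=\int_0^\infty e^{ir\Omega}gg^*e^{-ir\Omega}\,dr,\qquad W^\theta=\rho(\theta)I+B .$$
For $0<\eta<1/2$, write $I_d=[\eta L,(1-\eta)L]$.

**Lemma 4.1 (local limit).** *Let $v_d\to v$ in $\mathcal H$. Then*
$$\sup_{s\in I_d}\big\|W_s^{-1}v_d-(W^{s/L})^{-1}v\big\|\to0,\qquad \int_{I_d}|g_s^*W_s^{-1}v_d|^2\,ds\to0 .$$
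*The integral is at most $\mu\|v_d\|^2$ for every $d$.*

*Proof.* Let $M\le\eta L$ and $s\in I_d$. Since $[-M,s]$ has length at most $L$, the operator $Z=\int_M^sg_rg_r^*\,dr$ satisfies $0\preceq Z\preceq I-\int_{-M}^Mg_rg_r^*\,dr$. Hence, for any $x\in\mathcal H$,
$$\|Zx\|^2\le x^*Zx\le\|x\|^2-\int_{-M}^M|g_r^*x|^2\,dr .$$
As $d\to\infty$, we have $g_r\to e^{ir\Omega}g$ uniformly for $|r|\le M$. Letting $M\to\infty$ afterwards shows that $\int_0^sg_rg_r^*\,dr\to B$ strongly, uniformly in $s\in I_d$. The first claim follows from the resolvent identity, because $\{(W^\theta)^{-1}v:0\le\theta\le1\}$ is compact.

Next, $\dot W_s=\epsilon I+g_sg_s^*$ gives
$$|g_s^*W_s^{-1}v_d|^2=-\frac d{ds}\big(v_d^*W_s^{-1}v_d\big)-\epsilon\|W_s^{-1}v_d\|^2 .$$
This proves the bound $\mu\|v_d\|^2$. Let $F(\theta)=v^*(W^\theta)^{-1}v$, so that $F'=-\alpha\|(W^\theta)^{-1}v\|^2$. By the first claim, the integral over $I_d$ tends to $F(\eta)-F(1-\eta)+\int_\eta^{1-\eta}F'=0$. ∎

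### 4.2. The limiting problem

In this subsection $\theta$ is fixed. Write $\rho=\rho(\theta)$, $\Lambda=\Lambda(\theta)$, $W=W^\theta$ and
$$k=W^{-1}g,\qquad G=-i\Omega-\tfrac12gk^*,\qquad\langle u,v\rangle_\theta=u^*W^{-1}v .$$
For $\zeta\in\mathbb C\setminus[-1,1]$, put $p_\zeta=(\zeta-\Omega)^{-1}g$ and $\psi(\zeta)=1+ik^*p_\zeta$. Since $\Omega p_\zeta=\zeta p_\zeta-g$,
$$Gp_\zeta=-i\zeta p_\zeta+\tfrac i2\big(1+\psi(\zeta)\big)g .\tag{4.2}$$
We compute $\psi$ by the classical method for singular integral equations on an interval [10].

**Lemma 4.2 (transfer function).** *With the principal branch of the logarithm,*
$$\psi(\zeta)=\exp\Big(\frac{i\Lambda}{2\pi}\log\frac{\zeta+1}{\zeta-1}\Big).$$

*Proof.* The function $\phi(\zeta)=\exp\big(-\frac{i\Lambda}{2\pi}\log\frac{\zeta+1}{\zeta-1}\big)$ is bounded and analytic off $[-1,1]$, and it tends to $1$ at infinity. Its boundary values $\phi_\pm(\nu)=\phi(\nu\pm i0)$ satisfy $\phi_-=e^\Lambda\phi_+$. Put $\tilde k=\phi_--\phi_+=\phi_+/\rho$. Cauchy's formula gives
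$$\phi(\zeta)=1-i\int_{-1}^1\frac{\tilde k(\nu)}{\zeta-\nu}\,\frac{d\nu}{2\pi}.\tag{4.3}$$
For $y>0$, the operator $\int_0^\infty e^{-yr}e^{ir\Omega}gg^*e^{-ir\Omega}dr$ maps $\tilde k$ to the function
$$\nu\mapsto i\int_{-1}^1\frac{\tilde k(\nu')}{\nu+iy-\nu'}\,\frac{d\nu'}{2\pi}=1-\phi(\nu+iy).$$
Letting $y\downarrow0$ yields $B\tilde k=1-\phi_+=g-\rho\tilde k$. Thus $\tilde k=k$, and (4.3) shows that $\psi(\zeta)=\overline{\phi(\bar\zeta)}$. ∎

The real solutions of $\psi(\omega)=-1$ with $|\omega|>1$ are therefore
$$\omega_j=\coth(j\pi^2/\Lambda),\quad j\text{ odd},\qquad\text{with}\qquad\psi'(\omega_j)=\frac{i\Lambda}{\pi(\omega_j^2-1)}\ne0 .\tag{4.4}$$
These are the resonant frequencies. The calculation of their weights below is the one familiar for the atoms of a Clark measure [4].

**Lemma 4.3 (resonances).** *The group $U_r=e^{rG}$ is unitary for $\langle\cdot,\cdot\rangle_\theta$. Up to scalars, the eigenvectors of $G$ are exactly the $p_{\omega_j}$ with $j$ odd. They are mutually orthogonal, and*
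$$\frac{|\langle g,p_{\omega_j}\rangle_\theta|^2}{\langle p_{\omega_j},p_{\omega_j}\rangle_\theta}=\frac4\pi\sigma_j(\Lambda).\tag{4.5}$$
*As $M\to\infty$, the operators*
$$Z_M^\theta=\frac1M\int_0^MU_rg\,\langle U_rg,\cdot\rangle_\theta\,dr$$
*converge in Hilbert–Schmidt norm to an operator whose nonzero eigenvalues are the numbers (4.5), one for each odd $j\in\mathbb Z$.*

*Proof.* We have
$$i\Big[\Omega,\int_0^Me^{ir\Omega}gg^*e^{-ir\Omega}dr\Big]=e^{iM\Omega}gg^*e^{-iM\Omega}-gg^* .$$
By the Riemann–Lebesgue lemma, $i[\Omega,W]=-gg^*$. Hence
$$W^{-1}G+G^*W^{-1}=-W^{-1}\,i[\Omega,W]\,W^{-1}-kk^*=0,$$
so $G$ is skew-adjoint for $\langle\cdot,\cdot\rangle_\theta$.

Suppose that $Gv=-i\omega v$ with $v\neq0$. Then $\omega$ is real and $(\omega-\nu)v(\nu)$ is constant. Square integrability forces $|\omega|>1$, so $v$ is a multiple of $p_\omega$. By (4.2), $p_\omega$ is an eigenvector exactly when $\psi(\omega)=-1$. The eigenvalues are thus simple, and distinct eigenvectors are orthogonal.

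Let $p=p_{\omega_j}$. From $\psi(\omega_j)=-1$ we get $\langle g,p\rangle_\theta=k^*p=2i$. Pairing (4.2) with $p$ and using skew-adjointness gives
$$(\zeta-\omega_j)\langle p,p_\zeta\rangle_\theta=-i\big(1+\psi(\zeta)\big).$$
Hence $\langle p,p\rangle_\theta=-i\psi'(\omega_j)$. Now (4.4) and $\omega_j^2-1=\sinh^{-2}(j\pi^2/\Lambda)$ give (4.5).

Conjugation by $U_r$ is a unitary group on the Hilbert–Schmidt operators. By von Neumann's mean ergodic theorem, $Z_M^\theta$ converges to a positive compact operator that commutes with all $U_r$. Its eigenspaces for nonzero eigenvalues are finite-dimensional and invariant under $G$, so they are spanned by vectors $p_{\omega_j}$. The Rayleigh quotient of $Z_M^\theta$ at $p_{\omega_j}$ equals (4.5) for every $M$, which identifies the limit. ∎

### 4.3. Moving sensor proof

Lemma 4.1 describes time windows of bounded length, whereas a revolution has length $L\to\infty$. The next lemma bridges this gap. Its proof is an adiabatic argument in the spirit of Kato [9].

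**Lemma 4.4 (persistence).** *Fix $\eta\in(0,1/2)$. For each odd $j$ and all large $d$ there is a unit vector $v_j\in\mathcal H$, depending on $d$, such that*
$$\sup_{s\in I_d}\Big||q_s^*v_j|^2-\frac4\pi\sigma_j(\Lambda(s/L))\Big|\to0 .$$
*Moreover, $v_j^*v_{j'}\to0$ for $j\ne j'$.*

*Proof.* All estimates are uniform in $s\in I_d$. Constants may depend on $j,\eta,\mu,\alpha$, but not on $d$.

*Step 1: an exact eigenvector of $G_s$.* Let $\psi_s(\zeta)=1+ik_s^*(\zeta-\Omega_d)^{-1}g$. By Lemma 4.1, the difference between $\psi_s$ and the function $\psi$ at $\theta=s/L$ tends to zero, locally uniformly off $[-1,1]$. The zero $\omega_j$ of $1+\psi$ is simple, depends continuously on $\theta\in[0,1]$, and satisfies $|\omega_j|>1$.

Rouché's theorem and the implicit function theorem therefore give, for large $d$, a smooth complex curve $\zeta(s)$ and a constant $c>0$ with
$$\psi_s(\zeta(s))=-1,\qquad\zeta(s)-\omega_j|_{\theta=s/L}\to0,\qquad|\zeta(s)|\ge1+c,\qquad|\psi_s'(\zeta(s))|\ge c .$$
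We suppress $s$ and write
$$D=(\zeta-\Omega_d)^{-1},\qquad p=Dg,\qquad k=W_s^{-1}g,\qquad u=W_s^{-1}p .$$
These quantities are bounded. We have $k^*p=2i$ and $|k^*Dp|=|\psi_s'(\zeta)|\ge c$. As in (4.2), $G_sp=-i\zeta p$.

*Step 2: slow variation.* Put $\delta=|g_s^*k|+|g_s^*u|$, which is bounded. The series $p=\sum_{l\ge0}\zeta^{-l-1}\Omega_d^lg$ gives
$$\|\delta\|_{L^2(I_d)}\le2\sum_{l\ge0}(1+c)^{-l}\,\big\|g_s^*W_s^{-1}\Omega_d^lg\big\|_{L^2(I_d)} .$$
By Lemma 4.1, the norms on the right are uniformly bounded and each tends to zero. Since also $\epsilon^2L\to0$,
$$\int_{I_d}(\delta^2+\epsilon^2)\,ds\to0 .\tag{4.6}$$
We have $\dot k=-W_s^{-1}(\epsilon I+g_sg_s^*)k$ and $\dot p=-\dot\zeta Dp$. Differentiating $k^*p=2i$ yields
$$\dot\zeta=-\frac{\epsilon\,k^*u+(k^*g_s)(g_s^*u)}{k^*Dp}=-\epsilon\frac{k^*u}{k^*Dp}+\mathcal O(\delta^2).\tag{4.7}$$
Also $\dot u=-W_s^{-1}(\epsilon I+g_sg_s^*)u+W_s^{-1}\dot p$. In particular, the derivatives of $D$, $k$ and $u$ are all $\mathcal O(\epsilon+\delta)$.

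*Step 3: a corrector.* For a curve $P$ in $\mathcal H$, let $\mathcal LP=\dot P+G_sP-\frac\epsilon2W_s^{-1}P$. By (4.1), $\frac d{ds}(X_s^*P)=X_s^*\mathcal LP$. By (4.7),
$$\mathcal Lp=-i\zeta p+\epsilon f+\mathcal O(\delta^2),\qquad f=\frac{k^*u}{k^*Dp}Dp-\frac u2 .$$
Define
$$\beta=\frac{k^*Df}{k^*Dp},\qquad\tilde p=iD(f-\beta p),\qquad P=p+\epsilon\tilde p .$$
Then $k^*\tilde p=0$, so
$$G_s\tilde p=-i\Omega_d\tilde p=-i\zeta\tilde p-(f-\beta p).$$
The vector $\tilde p$ is formed from $g,D,k,u$ by sums, products and division by $k^*Dp$. It is therefore bounded, with derivative $\mathcal O(\epsilon+\delta)$. The terms $\epsilon f$ cancel in $\mathcal LP$, and we obtain
$$\mathcal LP=(-i\zeta+\epsilon\beta)P+\mathcal O(\delta^2+\epsilon^2).\tag{4.8}$$

*Step 4: conclusion.* Let $y_s=X_s^*P$, and let $\Pi_s$ be the orthogonal projection onto $\mathbb Cy_s$. The quantity $\|y_s\|^2=P^*W_s^{-1}P$ is bounded away from zero, and $\|X_s\|^2\le\mu$. By (4.8), the component of $\dot y_s$ orthogonal to $y_s$ is $\mathcal O(\delta^2+\epsilon^2)$. The same bound follows for $\dot\Pi_s$, and (4.6) gives
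$$\sup_{s\in I_d}\|\Pi_s-\Pi_{\eta L}\|\to0 .$$
Set $v_j=y_{\eta L}/\|y_{\eta L}\|$. By Lemma 4.1 and (4.5),
$$|q_s^*v_j|^2=q_s^*\Pi_sq_s+o(1)=\frac{|g^*W_s^{-1}P|^2}{P^*W_s^{-1}P}+o(1)=\frac4\pi\sigma_j(\Lambda(s/L))+o(1).$$
For $j\ne j'$, the inner product of the corresponding vectors $y_{\eta L}$ tends to $\langle p_{\omega_j},p_{\omega_{j'}}\rangle_\eta=0$. ∎

*Proof of Theorem 2.3.* Let $\kappa_l$ denote the sum of the $l$ largest eigenvalues of a positive compact operator. By Ky Fan's principle, it is the maximum of the sum of the Rayleigh quotients of $l$ orthonormal vectors. In particular, it is subadditive. Let $\mathcal J_l$ consist of the first $l$ entries of the list $1,-1,3,-3,\dots$. For the eigenvalue limits it suffices to show that
$$\kappa_l(\Sigma(1))/d\to\sum_{j\in\mathcal J_l}\gamma_j\qquad\text{for every }l.\tag{4.9}$$

*Lower bound.* By (4.1) and Lemma 4.4,
$$\liminf_{d\to\infty}\ v_j^*\Sigma(1)v_j/d\ge\int_\eta^{1-\eta}\sigma_j(\Lambda(\theta))\,d\theta .$$
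Orthonormalizing the vectors $v_j$, $j\in\mathcal J_l$, changes them by $o(1)$, and $\|\Sigma(1)\|/d\le\ell_1/4$. Ky Fan's principle followed by $\eta\to0$ gives the lower bound in (4.9).

*Upper bound.* Fix $M$ and let $\eta L\ge M$. Write $Z_{s,M}=\frac1M\int_0^Mq_{s+r}q_{s+r}^*\,dr$. Then
$$\int_{I_d}Z_{s,M}\,ds=\int_0^L\chi(s)\,q_sq_s^*\,ds$$
for a weight $0\le\chi\le1$ with integral $(1-2\eta)L$. Subadditivity and $\|q_s\|^2\le\mu/\pi$ give
$$\frac{\kappa_l(\Sigma(1))}d\le\frac\pi4\int_\eta^{1-\eta}\kappa_l(Z_{L\theta,M})\,d\theta+\frac{\eta\mu}2 .\tag{4.10}$$

Fix $\theta\in[\eta,1-\eta]$ and put $s=L\theta$. By (4.1), $X_{s+r}^*=X_s^*\Psi_r$, where
$$\Psi_0=I,\qquad\dot\Psi_r=\Psi_r\Big(G_{s+r}-\frac\epsilon2W_{s+r}^{-1}\Big).$$
By Lemma 4.1, applied with $\eta/2$, the coefficient converges to $G$ in operator norm, uniformly for $r\in[0,M]$. Hence $\Psi_r\to U_r$, and
$$q_{s+r}^*q_{s+r'}=(\Psi_rg)^*W_s^{-1}\Psi_{r'}g\longrightarrow\langle U_rg,U_{r'}g\rangle_\theta$$
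uniformly on $[0,M]^2$.

The integral operators on $L^2([0,M],dr/M)$ with these two kernels have the same nonzero eigenvalues as $Z_{s,M}$ and $Z_M^\theta$, respectively. Thus $\kappa_l(Z_{L\theta,M})\to\kappa_l(Z_M^\theta)$. Since $\sigma_j$ decreases in $|j|$, Lemma 4.3 gives
$$\lim_{M\to\infty}\kappa_l(Z_M^\theta)=\frac4\pi\sum_{j\in\mathcal J_l}\sigma_j(\Lambda(\theta)).$$
All these sums of eigenvalues are at most $\mu/\pi$. In (4.10) we let $d\to\infty$, then $M\to\infty$, then $\eta\to0$, using dominated convergence. This proves (4.9).

Finally, Theorem 2.2 implies $\lambda_l(\Sigma(1))/d\le\ell_1/(4l)$. The limit of the Frobenius norm follows by dominated convergence. ∎

*Proof of Corollary 2.4.* By Theorem 2.3, Proposition 2.1 and (3.2), we can choose first $d$ and then $\tau\ge d$ so large that Lemma 3.1 applies and
$$\lambda_2(\Sigma^h_\tau)\ge\frac{\gamma_1d}2,\qquad R_\tau\ge\gamma_1^2d^2,\qquad\lambda_1\Big(\frac1\tau\sum_{t\le\tau}\Phi_{t-1}^\top A_t\Phi_{t-1}\Big)\ge\frac{\gamma_1d}\mu .\tag{4.11}$$
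For $T\ge\tau$ we have $\Sigma^h_T\succeq\Sigma^h_\tau$ and $\sum_{t\le T}A_t\preceq2TI$. By (3.1),
$$\lambda_2(K_T)\ge2h\,\lambda_d(C_T)\,\lambda_2(\Sigma_\tau^h)\ge\frac{\gamma_1d}{2(\mu^{-1}+6+3\alpha)\,T}.$$
This proves item 1.

Next, $J(\bar z_T)-J(z^{\rm opt})\ge\frac12\|\bar z_T-z^{\rm opt}\|^2$. By Anderson's inequality [1], the mass that a centred Gaussian measure gives to a ball of fixed radius is largest when the ball is centred at the origin. So $\|\bar z_T-z^{\rm opt}\|^2$ stochastically dominates $\lambda_2(K_T)\chi_2^2$. Since $\mathbb P(\chi_2^2\ge2\log(1/\delta))=\delta$, item 2 follows.

The sum in item 3 is at least $R_\tau$. For (2.3), note that $\bar z_t=\Phi_t\bar z_0$ when $z_*=0$ and there is no noise. Take for $\bar z_0$ a leading eigenvector of the last matrix in (4.11), and use $\sum_{t\le\tau}|S_t\bar z_0|^2=\tau\|\bar z_0\|^2$. ∎

### 4.4. Worst schedule proof

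*Proof of Theorem 2.5.* We may assume $\ell_1>9$, since otherwise any piecewise constant rank-one schedule will do. Then $b=\sqrt{1+\mu}/61>1$.

We design the schedule in the coordinates of the ensemble. Let $Q(\theta)\succeq0$ be piecewise constant on $[0,1/2]$ and of rank one. Solve $F'=\frac12QF$ with $F(0)=I$, and set $A=\mu^{-1}F^\top QF$. Then $E=\sqrt\mu\,F^{-1}$ solves (2.1), and
$$\Sigma(\theta)=\frac14\int_0^\theta Q,\qquad\int_0^\theta A=\frac{F^\top F-I}\mu .$$
If $\|F(1/2)\|^2\le1+\mu$, then $I-\int_0^{1/2}A\succeq0$. The spectral decomposition of this matrix extends $A$ to a schedule of rank at most one, and $\Sigma(1)\succeq\Sigma(1/2)$.

A constant piece of $Q$ multiplies $F$ on the left by a matrix $I+vv^\top$, and every such matrix can be obtained. In two dimensions, two pieces produce
$$H=\begin{pmatrix}3/2&-3/2\\-3/2&11/2\end{pmatrix}\begin{pmatrix}2&2\\2&5\end{pmatrix}=\begin{pmatrix}0&-9/2\\8&49/2\end{pmatrix},$$
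with $v=(1,2)^\top$ followed by $v=(-1,3)^\top/\sqrt2$. Let $H_l$ act as $H$ on coordinates $(1,l)$ and as the identity elsewhere. Let $\Delta=\operatorname{diag}(b,1,\dots,1)$. Choose the pieces so that
$$F(1/2)=\Delta H_d\,\Delta H_{d-1}\cdots\Delta H_2\,\Delta .$$
In terms of the standard basis, the rows of this matrix are
$$-\tfrac92b\,e_d^\top,\qquad8b\,e_1^\top+\tfrac{49}2e_2^\top,\qquad-36b\,e_{l-1}^\top+\tfrac{49}2e_l^\top\quad(3\le l\le d).$$
It is the sum of a weighted permutation matrix and a diagonal matrix. Its norm is therefore at most $36b+49/2\le61b=\sqrt{1+\mu}$, as required.

Each of the $d$ factors $\Delta$ contributes $2\log(b)\,e_1e_1^\top$ to $\int Q$. Hence
$$\lambda_1(\Sigma(1))\ge\frac d4(\ell_1-2\log61)\ge\frac d4(\ell_1-9).\qquad∎$$

## 5. Numerical values

The table evaluates our formulas for $\alpha=0$ after one period. The entries are values of the limits, not results of simulations.

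| $\mu$ | $\lambda_1(\Sigma(1))$, independent sensor | $\lim_d\lambda_1(\Sigma(1))/d$, moving sensor | Limiting share of the variance in two directions, moving sensor |
|---|---|---|---|
| $10$ | 0.60 | 0.0044 | 1.5% |
| $10^2$ | 1.15 | 0.12 | 21% |
| $10^3$ | 1.73 | 0.37 | 43% |
| $10^4$ | 2.30 | 0.65 | 56% |

The resonance is strong when one revolution reduces the ensemble covariance by a few orders of magnitude. For small $\mu$ the constant $\gamma_1$ is exponentially small, and the term $\gamma_1d$ dominates only in very high dimension.

## 6. Conclusion

For small steps and an isotropic initial ensemble, the order of the observations can increase the variance of DEKI in a single direction by a factor of order $d$ over the bound for independent data. It can never increase it by more than a factor $d$. A sensor moving at constant speed already loses this order. For $\alpha=0$, the total variance after each period is the same for every schedule, so the contribution of the noise to the expected loss does not reveal the effect. Bounds for single directions that are uniform in the dimension need more than the periodic averaging assumption of [14]. Independent positions or commuting operators suffice in the small step limit.

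Several questions remain open.

- We let $\tau\to\infty$ before $d\to\infty$, and we do not quantify $\tau_0$ or $d_0$ in Corollary 2.4. A joint limit with $\tau$ proportional to $d$ would cover steps of fixed size.
- Our unknown is band-limited and observed directly. For a smoothing forward operator, such as that of Darcy flow, there is no sharp band edge, and we expect the resonances to be damped.
- Theorem 2.5 determines the worst case as $\mu\to\infty$ for $\alpha=0$. For fixed $\mu$ or positive $\alpha$, we know the order $d$ but not the best constant.
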